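# Non-Parametric Learning to Rank from One Comparison per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents and alternatives have hidden positions in $\mathbb R^d$, and each agent tends to prefer the alternatives near her. Liu, Wu, Liu and Xia argued that similar alternatives are easier to find than similar agents in this model. Their algorithm needs $d=1$, uniform distributions and long rankings. We show that one pairwise comparison per agent is enough in every dimension, although such data cannot locate any agent.

First, for every concave radial utility, a spectral algorithm finds the neighbors of the interior alternatives at scale $\epsilon$ from $O(m\log m/\epsilon^2)$ comparisons of $m$ alternatives. This is optimal even if the agents' positions are revealed. Second, for the Gaussian kernel, we prove that the pairwise win probabilities determine the positions of the alternatives, the distribution of the agents and the comparison noise, up to a Euclidean similarity. Least squares recovers the positions at nearly the parametric rate.

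## 1 Introduction

We consider the learning-to-rank model of Liu, Wu, Liu and Xia [11]. Agents $x_1,\dots,x_n$ and alternatives $y_1,\dots,y_m$ are unobserved points of $\mathbb R^d$, drawn from unknown distributions. An agent's utility for an alternative decreases with their distance and is perceived with noise.

**How much must each agent tell us?** A central claim of [11] is that finding similar alternatives is fundamentally easier than finding similar agents. Their algorithm for alternatives starts from the fraction of agents who prefer $y_i$ to $y_j$. This statistic confuses an alternative with its mirror image, so they add a second step that uses correlations within each agent's ranking. Their analysis relies on symmetries of the line, and higher dimensions are left open.

We study the extreme case in which every agent compares one random pair and leaves. No correlation within an agent is then observable.

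**Single comparisons usually reveal little.** Every tournament is the majority relation of some population [13]. Pairwise probabilities do not identify a correlated probit model, whereas choices among three alternatives do [4]. In heterogeneous Bradley–Terry models, one comparison per agent does not even identify the alternative with the highest average utility [9, 1]. We show that a latent space of fixed dimension changes this.

**Our results.**

1. *Separation (Theorem 3.2).* For every concave radial utility, including that of [11], an interior alternative's win probabilities against the others determine it in a bi-Lipschitz way.
2. *Optimal neighbor search (Theorems 4.1 and 4.2).* A polynomial-time algorithm returns $(c\epsilon,C\epsilon)$-nearest neighbor sets from $O(m\log m/\epsilon^2)$ comparisons, and this number is necessary. The guarantee in [11] is $(c\epsilon,C\sqrt\epsilon)$.
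3. *Rigidity (Theorem 5.1, our main result).* For the Gaussian kernel, that is, for quadratic utility, the win probabilities determine the whole model up to a similarity. This holds for every compactly supported population that is not confined to a hyperplane, provided that the alternatives surround its mean.
4. *Estimation (Theorem 5.3).* In the same setting, least squares recovers the positions with mean squared error $O((m\log m/n)^{1-\eta})$ for every $\eta>0$. The lower bound is of order $m/n$.

**Additional remarks**

*Agents versus alternatives.* In our model each answer has probability bounded away from $0$ and $1$. Given all the data, the law of an agent's position is therefore within a constant factor of its prior. So the alternatives can be located as accurately as we wish, while no agent can be located at all. This is a strong form of the asymmetry proposed in [11].

*From pairs to rankings.* Under Plackett–Luce noise, Theorem 5.1 implies that the pairwise probabilities determine the distribution of complete rankings.

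## 2 Preliminaries

**Our model.** Fix $d\ge1$ and a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Let $\Omega_r$ be the set of its points at distance at least $r$ from the boundary. The alternatives are i.i.d. from $\mathcal D_Y$, whose density on $\Omega$ lies between two positive constants. Independently, the agents are i.i.d. from $\mathcal D_X$.

*Utility functions.* Agent $x$ has utility $-\varphi(|x-y|)$ for $y$, where $\varphi:[0,\infty)\to\mathbb R$ is convex and strictly increasing.

*Noise.* Agent $x$ prefers $y$ to $z$ with probability
$$F\big(\varphi(|x-z|)-\varphi(|x-y|)\big).\tag{1}$$
The *link* $F$ is a distribution function with an even $C^1$ density $f$ such that $f'<0$ on $(0,\infty)$. We call the link *analytic* if it is also real analytic and $f''(0)<0$. The logistic and normal links are analytic.

*Distribution of the agents.* The support of $\mathcal D_X$ is compact and lies in no affine hyperplane. If $\varphi$ is not strictly convex, we also assume that the support contains $\Omega$.

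*Observations.* Agent $k$ receives an independent uniform pair $(i_k,j_k)\in[m]^2$. She reports $S_k=1$ if she prefers $y_{i_k}$, and $S_k=0$ otherwise. If $i_k=j_k$, she flips a fair coin.

**Our problem.** Following [11], an *$(\alpha,\beta)$-nearest neighbor set* of $y_i$ contains every $y_j$ with $|y_i-y_j|\le\alpha$ and no $y_j$ with $|y_i-y_j|>\beta$. We want such sets, and then the positions themselves. Positions can be identified only up to a *similarity* $y\mapsto\lambda Oy+b$, with $\lambda>0$ and $O$ orthogonal.

**Comparison to the model of Liu et al.** The Plackett–Luce model with weights $e^{-\varphi(|x-y|)}$ is (1) with the logistic link. The model of [11] is $\varphi(t)=t$. The Gaussian kernel is $\varphi(t)=t^2/2$.

### 2.1 Margins and prior algorithms

The *margin* of $y$ against $z$ is
$$p(y,z)=\mathbb E_{x\sim\mathcal D_X}F\big(\varphi(|x-z|)-\varphi(|x-y|)\big)=1-p(z,y).\tag{2}$$
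Given the alternatives, the law of the data depends only on the matrix $M=(p(y_i,y_j))_{i,j}$. The first step of the algorithm in [11] tests whether $M_{ij}\approx1/2$. Its second step is unavailable to us.

Constants $c,C>0$ may depend on the model and on parameters declared fixed, but not on $m,n,\epsilon$. We assume $m$ is large.

Let $\mathcal E$ be the event that every ball with center in $\Omega$ and radius $\rho\in[m^{-1/(2d)},1]$ contains at least $cm\rho^d$ alternatives. A Chernoff bound, with a union bound over dyadic radii and nets of centers, gives $\Pr[\mathcal E]\ge1-Ce^{-c\sqrt m}$.

## 3 Margins separate alternatives

*Intuition.* Two alternatives may tie against each other and still perform differently against a third.

**Example 3.1.** Take the model of [11] with agents uniform on $[0,1]$. The mirror images $0.4$ and $0.6$ tie. However,
$$p(0.4,0.2)=\tfrac12+0.2\tanh(0.1)>\tfrac12+0.1\tanh(0.2)=p(0.6,0.2).$$

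**Interpreting the example.** Each of the two does better against the outlying alternative on its own side. The next lemma shows that a four-term version of this effect has the same sign for every agent. No population can therefore cancel it.

**Lemma 3.1.** Let $e$ be a unit vector, $o\in\mathbb R^d$ and $0<a<b$. Put $y=o+ae$, $y'=o-ae$, $z=o+be$ and $z'=o-be$. If $z,z'\in\Omega$, then
$$p(y,z)-p(y',z)-p(y,z')+p(y',z')>0.$$

**Proof:** Fix an agent $x$. The function $\theta(t)=-\varphi(|x-o-te|)$ is concave. Set
$$\alpha=\frac{\theta(a)-\theta(-a)}2,\quad \beta=\frac{\theta(b)-\theta(-b)}2,\quad \gamma=\frac{\theta(a)+\theta(-a)-\theta(b)-\theta(-b)}2.$$
Both $\alpha$ and $\beta$ have the sign of $(x-o)\cdot e$. By concavity $\gamma\ge0$, with equality only if $\theta$ is affine on $[-b,b]$. The agent contributes
$$F(\gamma+\alpha-\beta)-F(\gamma-\alpha-\beta)-F(\gamma+\alpha+\beta)+F(\gamma-\alpha+\beta)=\alpha\beta\,W(\alpha,\beta,\gamma),\tag{3}$$
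where
$$W(\alpha,\beta,\gamma)=-\int_{-1}^1\!\int_{-1}^1 f'(\gamma+\alpha s+\beta t)\,ds\,dt.$$

Consider the even functions with negative derivative on $(0,\infty)$. This class is closed under averaging over a symmetric window of half-width $w>0$. Indeed, the average of $g$ has derivative $(g(t+w)-g(t-w))/(2w)$, which is negative for $t>0$. Applying this twice to $f$ shows that $W>0$ whenever $\gamma>0$. Also $W=0$ when $\gamma=0$. Hence (3) is nonnegative.

Call $x$ *active* if $(x-o)\cdot e\ne0$ and $\theta$ is not affine on $[-b,b]$. Active agents make (3) positive, so it remains to show that they have positive mass. If $\varphi$ is strictly convex, every agent off one hyperplane is active. Otherwise the support contains $\Omega$, and all agents near $o+be/2$ are active, because their $\theta$ has a strict interior maximum. $\Box$

**Theorem 3.2.** Fix $r>0$. For all $y\in\Omega_r$ and $y'\in\Omega$,
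$$c|y-y'|\le\sup_{z\in\Omega}|p(y,z)-p(y',z)|\le C|y-y'|.$$

**Proof:** The upper bound holds because $\varphi$ and $F$ are locally Lipschitz.

Suppose that the lower bound fails along a sequence $y_k=o_k+a_ke_k$, $y_k'=o_k-a_ke_k$. Pass to a subsequence with $(o_k,e_k,a_k)\to(o,e,a)$.

If $a>0$, the points $o\pm ae$ have identical margins against all of $\Omega$. This contradicts Lemma 3.1, applied with these points as the outer pair.

If $a=0$, then $o\in\Omega_r$. Use the outer pair $o_k\pm be_k$ with $b=r/2$. By assumption, the expectation of (3) divided by $a_k$ tends to $0$.

Now fix an agent who is active for $(o,e,b)$. Then $\beta_k$ has a nonzero limit and $W(\alpha_k,\beta_k,\gamma_k)$ has a positive limit. Moreover,
$$\big||x-y_k|-|x-y_k'|\big|=\frac{4a_k|(x-o_k)\cdot e_k|}{|x-y_k|+|x-y_k'|},$$
and the slopes of $\varphi$ near $|x-o|>0$ are bounded below by a positive number. So $\liminf|\alpha_k|/a_k>0$. Since (3) is nonnegative for every agent, Fatou's lemma gives a contradiction. $\Box$

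## 4 Nearest neighbors from single comparisons

Theorem 3.2 suggests comparing rows of $M$. Two alternatives may have no observed opponent in common, so we first project the rows onto a few directions.

**Features.** For a group $H$ of agents, let
$$\hat M^H=\frac{m^2}{|H|}\sum_{k\in H}S_k\,e_{i_k}e_{j_k}^\top,$$
where $e_1,\dots,e_m$ is the standard basis. This is an unbiased estimate of $M$.

**Algorithm 1 (Margin-kNN).** The input is the comparisons, a rank $q$ and a threshold $\epsilon$.

1. Put half of the agents in $H_0$. Divide the others evenly into $L=\lceil24\log m\rceil$ groups $H_1,\dots,H_L$.
2. Compute the top $q$ right singular vectors $v_1,\dots,v_q$ of $\hat M^{H_0}$.
3. Give $y_i$ the feature vector whose $t$-th entry is the median of $m^{-1/2}(\hat M^{H_l}v_t)_i$ over $l\in[L]$.
4. Let $D(i,j)$ be the Euclidean distance between feature vectors. Return $\{y_j:D(i,j)\le\epsilon\}$ for each $i$.

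Apart from the choice of $q$, the algorithm uses no knowledge of the model.

**Theorem 4.1.** Fix $r>0$ and a sufficiently large constant $q$. If $n\ge Cm\log m$, then with probability at least $1-C/m^2$, all $y_i\in\Omega_r$ and all $y_j$ satisfy
$$c_1|y_i-y_j|-\tau\le D(i,j)\le c_2|y_i-y_j|+\tau,\qquad \tau=C\sqrt{m\log m/n}.\tag{4}$$
In particular, if $\epsilon\le1$ and $n\ge C'm\log m/\epsilon^2$, the algorithm returns an $(\epsilon/(2c_2),\,2\epsilon/c_1)$-nearest neighbor set for every $y_i\in\Omega_r$.

**Proof:** Condition on alternatives satisfying $\mathcal E$. Let $\Psi$ be the family of functions
$$\psi_{y,y'}=\frac{p(y,\cdot)-p(y',\cdot)}{|y-y'|},\qquad y\in\Omega_r,\quad y'\in\Omega\setminus\{y\}.$$
These are uniformly bounded and uniformly Lipschitz on $\Omega$, because $F$ is $C^2$ and $\varphi$ is locally Lipschitz. By Theorem 3.2, each exceeds a positive constant in absolute value on a ball of constant radius centered in $\Omega$. So the vectors $\vec\psi=(\psi(y_l))_{l\in[m]}$ satisfy
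$$2c_1\sqrt m\le|\vec\psi|\le c_2\sqrt m.$$

*Approximation by averages of rows.* By the Arzelà–Ascoli theorem, $\Psi$ contains a finite $(c_1/4)$-net in the sup norm. For each $\psi_{y,y'}$ in the net, replace $p(y,\cdot)$ by the average of $p(y_i,\cdot)$ over the alternatives within a small constant distance of $y$. Do the same for $y'$.

Each average involves at least $cm$ rows. Thus for every $\psi\in\Psi$ there is $u\in\mathbb R^m$ with
$$|\vec\psi-M^\top u|\le \tfrac12c_1\sqrt m,\qquad |u|\le C_0/\sqrt m,$$
where $C_0$ does not depend on $q$.

*The projection.* Partition $\Omega$ into at most $q$ cells of diameter $Cq^{-1/d}$. Replacing each row by a representative of its cell gives $\sigma_{q+1}(M)\le Cmq^{-1/d}$.

The matrix Bernstein inequality [16] concerns a sum of independent centered $m\times m$ matrices of norm at most $B$, with variance parameter $V$. It states that the sum has norm at least $t$ with probability at most $2m\exp(-t^2/(2V+2Bt/3))$. Here $B\le Cm^2/n$ and $V\le Cm^3/n$. So with probability at least $1-m^{-2}$,
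$$\|\hat M^{H_0}-M\|\le Cm\sqrt{m\log m/n}.$$

Let $P$ project onto the span of $v_1,\dots,v_q$. If $q$ and $n/(m\log m)$ are large enough, then
$$\|M(I-P)\|\le\sigma_{q+1}(M)+2\|\hat M^{H_0}-M\|\le \frac{c_1m}{2C_0}.$$
It follows that $|(I-P)\vec\psi|\le c_1\sqrt m$, and hence $|P\vec\psi|\ge c_1\sqrt m$. This proves (4) with $\tau=0$ for the noiseless features $m^{-1/2}(Mv_t)_i$.

*The noise.* Given $H_0$, the variable $m^{-1/2}(\hat M^{H_l}v_t)_i$ has variance at most $m/|H_l|$. By the Chebyshev and Hoeffding inequalities, the median is within $C\sqrt{m\log m/n}$ of the mean, except with probability $e^{-L/8}\le m^{-3}$. A union bound over $i$ and $t$ finishes the proof. $\Box$

**Theorem 4.2.** Fix $\lambda\in(0,1]$ and $r>0$ such that $\Omega_r$ has nonempty interior. Let $m^{-1/(2d)}\le\epsilon\le c$. Any algorithm that returns $(\lambda\epsilon,\epsilon)$-nearest neighbor sets for all $y_i\in\Omega_r$ with probability $2/3$ needs $n\ge cm\log m/\epsilon^2$. This holds even if it is given the model and every agent's position.

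The proof is in Appendix A.

## 5 Recovering the latent space

Section 4 recovers distances up to constant factors. We now recover them exactly. Throughout this section, $\varphi(t)=t^2/2$.

**Theorem 5.1 (Rigidity).** Let $(\mathcal D_X,F)$ and $(\tilde{\mathcal D}_X,\tilde F)$ be two models on $\mathbb R^d$ with analytic links and with margins $p$ and $\tilde p$. Let $U$ be a connected open set containing the mean of $\mathcal D_X$. Suppose that a map $\Phi:U\to\mathbb R^d$ satisfies
$$\tilde p(\Phi(y),\Phi(z))=p(y,z)\qquad\text{for all }y,z\in U.$$
Then $\Phi$ is the restriction of a similarity. This similarity carries $\mathcal D_X$ to $\tilde{\mathcal D}_X$, and if its ratio is $\lambda$, then $\tilde F(\lambda^2t)=F(t)$.

No regularity of $\Phi$ is assumed. Our standing assumption that the agents lie in no hyperplane is necessary. Otherwise, reflecting any one alternative in that hyperplane would change nothing.

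**Intuition.** To first order, comparisons of nearby alternatives reveal only their distances from the mean agent. The third-order term reveals a cubic form at each point. Differentiating it produces a tensor with the symmetries of a curvature tensor. These symmetries force either that $\Phi$ is a similarity, or that the third moments of the population have a special form. In the special case, we use an invariant along circles around the mean.

**Proof:** Both margins are real analytic on $\mathbb R^{2d}$. Apply Theorem 3.2 on large balls, and recall that a nonzero analytic function vanishes only on a null set. For either model and any set $Z\subset\mathbb R^d$ that is not null, we obtain:

- **(a)** The restriction of $p(y,\cdot)$ to $Z$ determines $y$.
- **(b)** For each $y$, the vectors $\nabla_yp(y,z)$ with $z\in Z$ span $\mathbb R^d$.

*Step 1: $\Phi$ is analytic.* For $z_1,\dots,z_d\in U$, put $P(y)=(p(y,z_l))_l$ and $\tilde P(w)=(\tilde p(w,\Phi(z_l)))_l$. Then $\tilde P\circ\Phi=P$.

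By (b), we can choose the $z_l$ to make $P$ invertible near any given point. So $\Phi$ locally has a smooth left inverse. Smooth maps preserve null sets, and hence $\Phi(U)$ is not null.

Let $y_k\to y$. The sequence $\Phi(y_k)$ is bounded, since otherwise $p(y_k,y)=\tilde p(\Phi(y_k),\Phi(y))$ would tend to $0$ along a subsequence. By (a) with $Z=\Phi(U)$, its only limit point is $\Phi(y)$. So $\Phi$ is continuous.

Now use (b) with $Z=\Phi(U)$ to make $\tilde P$ locally invertible. Then locally $\Phi=\tilde P^{-1}\circ P$, which is analytic. The left inverse shows that $J=D\Phi$ is invertible everywhere.

*Step 2: a cubic identity.* Translate both populations to have mean zero. Write $F(t)=\frac12+f_1t-f_3t^3+O(t^5)$, where $f_1,f_3>0$. With $v=y-z$ and $s=(|y|^2-|z|^2)/2$,
$$p(y,z)=\mathbb EF(x\cdot v-s)=\tfrac12-f_1s+K(v)+sQ(v)+f_3s^3+O(|v|^5).\tag{5}$$
Here $K(v)=-f_3\mathbb E(x\cdot v)^3$ is a cubic form, and $Q(v)=3f_3\mathbb E(x\cdot v)^2$ is positive definite.

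Comparing first-order terms in the two models gives $f_1y=\tilde f_1J^\top\Phi(y)$. So $\Phi(0)=0$ and $f_1|y|^2=\tilde f_1|\Phi(y)|^2$. After applying a similarity to the second model and rescaling its link accordingly, we may assume
$$\tilde f_1=f_1,\qquad|\Phi(y)|=|y|,\qquad J(0)=I.$$
We must show that $\Phi$ is the identity. This is now immediate for $d=1$, so let $d\ge2$ in Steps 3 and 4.

The value of $s$ is the same in both models. Writing $\ell=y\cdot v$ and $c_0=f_3-\tilde f_3$, the third-order terms give
$$K(v)+\ell Q(v)+c_0\ell^3=\tilde K(Jv)+\ell\tilde Q(Jv).\tag{6}$$
Setting $y=0$ shows that $\tilde K=K$.

*Step 3: a dichotomy.* At a point $y$, define $\Gamma=J^{-1}D^2\Phi$ and
$$\begin{aligned}
G(v)&=\nabla K(v)+\ell\,\nabla Q(v),\\
\tilde G(v)&=(\nabla\tilde K)(Jv)+\ell\,(\nabla\tilde Q)(Jv),\\
\kappa(v)&=Q(v)+3c_0\ell^2-\tilde Q(Jv).
\end{aligned}$$
The components $G_1,\dots,G_d$ and $\kappa$ are quadratic forms in $v$. Differentiating (6) in $y$ along $w$ gives
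$$\tilde G(v)\cdot D^2\Phi(v,w)=\kappa(v)\,v\cdot w.\tag{7}$$
Differentiating (6) in $v$ gives $J^\top\tilde G=G+\kappa y$. Hence
$$(G(v)+\kappa(v)y)\cdot\Gamma(v,w)=\kappa(v)\,v\cdot w.\tag{8}$$
Differentiating $J^\top\Phi=y$ gives
$$y\cdot\Gamma(v,w)=v\cdot w-Jv\cdot Jw.\tag{9}$$
Together, (8) and (9) yield
$$G(v)\cdot\Gamma(v,w)=\kappa(v)\,Jv\cdot Jw.\tag{10}$$

Define
$$R(v,w)=G(v)\cdot\Gamma(w,w)-\kappa(v)|Jw|^2.$$
By (10), $R(v,v)=0$. Differentiate (10) in $v$ along $w$, and write $G(v,w)$ and $\kappa(v,w)$ for the polarized forms. We get
$$R(v,w)=-2\big[G(v,w)\cdot\Gamma(v,w)-\kappa(v,w)\,Jv\cdot Jw\big],$$
so $R(v,w)=R(w,v)$.

Let $\mathcal S$ be the span of $G_1,\dots,G_d,\kappa$. As a function of $v$, $R$ lies in $\mathcal S$, and by symmetry the same is true in $w$. Thus $R$ is a symmetric element of $\mathcal S\otimes\mathcal S$. If $R\ne0$, the identity $R(v,v)=0$ is a nontrivial homogeneous quadratic relation among the elements of any basis of $\mathcal S$.

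Call $y$ *regular* if the Jacobian determinant of $v\mapsto G(v)$ is not identically zero and $|v|^2\notin\operatorname{span}(G_1,\dots,G_d)$. Each condition fails on an algebraic set of $y$.

For $y=tu$ with $u\ne0$ and $t\to\infty$, we have $G/t\to(u\cdot v)\nabla Q(v)$. The components of this limit span the quadratic forms divisible by $u\cdot v$, and they satisfy both conditions. So some $y$ is regular, and therefore almost every $y$ is. At a regular point there are two cases.

*Case A: $\kappa=b\cdot G$ for some vector $b$.* The $G_i$ are algebraically independent, so $R=0$. This gives $\Gamma(w,w)=|Jw|^2b$. By (9), $|Jw|^2$ is proportional to $|w|^2$. So the Hessian of each component of $\Phi$ at $y$ is a multiple of $I$.

If this happens on a set that is not null, it happens throughout $U$ by analyticity. If a function $\phi$ has Hessian $h(y)I$, then $\partial_jh=\partial_i(\partial_i\partial_j\phi)=0$ for $i\ne j$, so $h$ is constant. Hence $\Phi(y)=y+|y|^2b'$. The identity $|\Phi(y)|=|y|$ forces $b'=0$.

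*Case B: $\kappa\notin\operatorname{span}(G_1,\dots,G_d)$.* Then $G_1,\dots,G_d,\kappa$ are linearly independent. So $R\ne0$, and their coefficients in $R$ lie in $\mathcal S$. Up to sign, these coefficients are the components of $\Gamma(w,w)$ and the form $|Jw|^2$.

By (9), $|w|^2$ also lies in $\mathcal S$. By regularity, $G_1,\dots,G_d,|v|^2$ is a basis of $\mathcal S$. These forms therefore satisfy a nontrivial quadratic relation.

*Step 4: excluding Case B.* Suppose that $\Phi$ is not the identity. Then Case B holds almost everywhere in $U$.

This implies $K\ne0$. Indeed, if $K=0$, then (6) gives $\kappa=2c_0\ell^2$ for $y\neq0$, which is Case A.

The existence of a quadratic relation is expressed by the vanishing of minors that are polynomial in $y$. So a relation exists for all $y\in\mathbb R^d$. Appendix B proves the following.

**Lemma 5.2.** Let $d\ge3$, let $K\ne0$ be a cubic form, and let $Q$ be a positive definite quadratic form. Suppose that for every $y$, the components of $\nabla K(v)+(y\cdot v)\nabla Q(v)$ and the form $|v|^2$ satisfy a nontrivial homogeneous quadratic relation. Then $\nabla K(v)=(a\cdot v)v+\chi(v)a$ for some vector $a\ne0$ and some quadratic form $\chi$.

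Let $\xi$ be the lowest nonzero homogeneous term of $\Phi(y)-y$ at the origin, and let $N\ge2$ be its degree. From $|\Phi(y)|=|y|$ we get $y\cdot\xi(y)=0$. The lowest-order terms of (6) and (7) give
$$\nabla K(v)\cdot D\xi(y)v=0\quad\text{if }v\perp y,\tag{11}$$
$$\nabla K(v)\cdot D^2\xi(y)(v,w)=0\quad\text{if }w\perp v.\tag{12}$$

Let $\Pi=\mathbb R^2$ if $d=2$. Otherwise let $\Pi$ be any two-dimensional subspace containing $a$. In both cases $\nabla K$ maps $\Pi$ into $\Pi$ and does not vanish identically there.

Parametrize the unit circle of $\Pi$ by arclength as $y(t)$. Put $v(t)=y'(t)$ and $k(t)=K(v(t))$. The projection of $\xi(y(t))$ onto $\Pi$ has the form $\zeta(t)v(t)$. By (11) and Euler's identity,
$$0=\nabla K(v)\cdot(\zeta v)'=3\zeta'k+\zeta k'.$$
So $\zeta^3k$ is constant. Since $k(t+\pi)=-k(t)$, the function $k$ has a zero, and the constant is $0$. As $k$ is a nonzero trigonometric polynomial, $\zeta\equiv0$.

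For $d=2$ this says $\xi=0$, a contradiction.

For $d\ge3$, every $y$ lies in such a plane, so $a\cdot\xi\equiv0$. Fix $v$ with $a\cdot v\ne0$. Equation (12) now says that $y\mapsto v\cdot D\xi(y)v$ is constant in all directions orthogonal to $v$. At $y=tv$ its value is $Nt^{N-1}v\cdot\xi(v)=0$. So it vanishes identically, and by continuity it does so for every $v$.

Thus $\partial_i\partial_j\xi_l$ is symmetric in $i,j$ and antisymmetric in $j,l$. Such a tensor is zero, which contradicts $N\ge2$. Hence $\Phi$ is the identity.

*Step 5: the link and the population.* The function $\mathbb EF(x\cdot v-s)$ is analytic in $(v,s)\in\mathbb R^{d+1}$. The values of $(v,s)$ arising from $y,z\in U$ contain an open set, so this function is the same in both models. Setting $v=0$ gives $F=\tilde F$.

For fixed $v$, the function determines the law of $x\cdot v-\varepsilon$, where $\varepsilon\sim F$ is independent of $x$. The characteristic function of $\varepsilon$ is nonzero near $0$. So the moments of the bounded variable $x\cdot v$ are determined for every $v$, and these determine $\mathcal D_X$. $\Box$

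**Estimation.** Let the mean of $\mathcal D_X$ lie in the interior of $\Omega$. Suppose we know:

- a closed ball containing $\Omega$ and the support of $\mathcal D_X$;
- a positive lower bound on the eigenvalues of the covariance of $\mathcal D_X$;
- a family $\mathcal F\ni F$ of analytic links that is compact under locally uniform convergence of all derivatives.

For Plackett–Luce noise, $\mathcal F$ can consist of the logistic link alone. Choose a population, a link and positions $\hat y_1,\dots,\hat y_m$ satisfying these constraints so as to minimize
$$\sum_{k=1}^n\big(S_k-\hat p(\hat y_{i_k},\hat y_{j_k})\big)^2,$$
where $\hat p$ is the margin of the fitted model. Define
$$\operatorname{err}(\hat y)=\inf_{T\text{ a similarity}}\frac1m\sum_i|T\hat y_i-y_i|^2.$$

**Theorem 5.3.** Fix $A>1$ and $\eta\in(0,1)$. For $n\le m^A$, the least squares estimator satisfies
$$\mathbb E\operatorname{err}(\hat y)\le C\,(m\log m/n)^{1-\eta}.$$
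Every estimator has $\mathbb E\operatorname{err}\ge c\min(1,m/n)$, even if it is given the model and every agent's position.

Appendix C proves the upper bound by linearizing (8). Appendix A proves the lower bound.

## 6 Additional related work

**Unfolding.** The ideal point model is due to Coombs [5]. Probabilistic versions with Gaussian positions have long been fitted to paired comparisons [20, 6]. Uniqueness of unknown positions has been studied when each individual supplies a complete noiseless ranking [2]. To our knowledge, Theorem 5.1 is the first identification result from pairwise margins alone in which the positions, the population and the link are all unknown.

**Known features.** When the alternatives' features are observed, the population or its moments can be identified in several choice models [7, 15, 8]. Step 5 above is an argument of this standard kind. The new part is the recovery of the features.

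An unknown metric on known features can be learned with $\Theta(d)$ comparisons per user [3]. With fewer, this is impossible in general when the ideal points are arbitrary [17]. That result does not apply here, because our agents are i.i.d. and independent of the pairs they see.

**Borrowed techniques.** Comparing two objects through third parties is the "global information" idea that [11, 12] apply to agents; see also [19]. Spectral projection with sample splitting follows [14], and the median of means is standard. The symmetry argument in Step 3 is an adaptation of the classical pair symmetry of curvature tensors.

## 7 Concluding remarks

One comparison per agent suffices to find similar alternatives in every dimension, at the rate that would be optimal if the agents' positions were known. For the Gaussian kernel, the same data determine the entire latent model.

**Generalization.** Sections 3 and 4 cover all concave radial utilities, but we have proved exact rigidity only for the quadratic one. Rigidity for $\varphi(t)=t$ in dimension $d\ge2$ remains open.

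**Limitation.** Theorem 4.1 covers queries at a fixed distance from the boundary. We do not show that the estimator of Theorem 5.3 can be computed efficiently. Our constants come from compactness and may be large, as the small gap in Example 3.1 suggests. We report no experiments.

## A Missing proofs for the lower bounds

The probabilities (1) are Lipschitz in the positions and bounded away from $0$ and $1$. Each alternative takes part in at most $2n/m$ comparisons in expectation. So moving at most two alternatives by a distance $h$ changes the law of the data by a Kullback–Leibler divergence of at most $Cnh^2/m$. This remains true when the agents' positions are part of the data.

### A.1 Proof of Theorem 4.2

Take two balls in $\Omega_r$ of radius $\lambda\epsilon/2$, with centers $3\epsilon$ apart. With probability $1-o(1)$, each contains more than $L=\lceil m^{1/3}\rceil$ alternatives.

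Condition on the unlabeled set of positions. Choose a witness in the first ball, and match $L$ other points of that ball with $L$ points of the second.

Generate the labels as follows. Draw a uniform labeling $\pi$ and an independent uniform $l\in[L]$, and exchange the labels of the $l$-th matched pair. The resulting labeling is still uniform.

Reveal $\pi$. A correct neighbor set of the witness contains all alternatives in the first ball and none in the second, so it determines $l$. For each $l$, the law of the data has divergence at most $Cn\epsilon^2/m$ from its law under $\pi$. By Fano's inequality, the success probability is at most
$$\frac{Cn\epsilon^2/m+\log2}{\log L}+o(1).$$
The theorem follows. $\Box$

### A.2 The lower bound in Theorem 5.3

Reveal the first half of the positions. Condition on their empirical covariance being at least $cI$, which has probability at least $1/2$. Given an estimator $\hat y$, align it to this half by a least squares similarity $\hat T$. Project the aligned points onto $\Omega$ and call the result $\check y$. Infima may be approached with an arbitrarily small tolerance.

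We claim that $m^{-1}\sum_i|\check y_i-y_i|^2\le C\operatorname{err}(\hat y)$. This is trivial unless $e^2=\operatorname{err}(\hat y)$ is small. In that case, let $T$ be the best alignment of all the points.

On the first half, the points $T\hat y_i$ have covariance at least $cI/2$, and the affine map $\hat TT^{-1}$ moves them by $O(e)$ in root mean square. So this map differs from the identity by $O(e)$, which proves the claim.

Now fix $i$ in the second half and condition on all other positions. Apply Le Cam's two-point inequality to $y_i=y$ and $y_i=y+hu$, where $u$ is a fixed unit vector and $h=c\min(1,\sqrt{m/n})$. Integrating over $y$ in a fixed interior ball gives $\mathbb E|\check y_i-y_i|^2\ge ch^2$. $\Box$

## B Missing analysis for rigidity

**Proof of Lemma 5.2:** Write $\nabla Q(v)=\Sigma v$, where $\Sigma$ is positive definite, and put $h(v)=\Sigma^{-1}\nabla K(v)$. Fix $u\ne0$, and let $\ell=u\cdot v$ and $g=|v|^2$.

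Let $L_t$ be the linear map that sends a quadratic form $B$ on $\mathbb R^{d}\times\mathbb R$ to the quartic $B(\ell v+th(v),g)$. By the hypothesis at $y=u/t$, the map $L_t$ has a nonzero kernel for every $t\ne0$.

The image of $L_0$ consists of the quartics
$$\ell^2B_2(v)+\ell gB_1(v)+B_0g^2,$$
where $B_j$ is homogeneous of degree $j$. Suppose such a quartic vanishes. Restricting to $u^\perp$ gives $B_0=0$. Dividing by $\ell$ and restricting again gives $B_1=\beta\ell$, and then $B_2=-\beta g$. So $\ker L_0$ is spanned by
$$B^*(w,g)=|w|^2-(u\cdot w)g.$$

Choose unit vectors $B^{(t)}\in\ker L_t$. Along a sequence $t\to0$, they converge to a nonzero multiple of $B^*$. Since $t^{-1}(L_t-L_0)B^{(t)}$ lies in the image of $L_0$, so does
$$\frac{d}{dt}L_tB^*\Big|_{t=0}=2\ell\,v\cdot h(v)-g\,u\cdot h(v).$$
Restricting to $u^\perp$, we conclude that
$$u\cdot h(v)\text{ is a multiple of }|v|^2\text{ on }u^\perp,\text{ for every }u\neq0.\tag{13}$$

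Write $h^i(v)=\sum_{j,l}h^i_{jl}v_jv_l$ with $h^i_{jl}=h^i_{lj}$. Below, $i,j,l$ are distinct indices.

- Taking $u=e_i$ in (13) shows that $h^i_{jl}=0$, and that $h^i_{jj}=:b_i$ does not depend on $j$.
- Taking $u=e_j-e_l$, and polarizing at the orthogonal vectors $e_j+e_l$ and $e_i$, shows that $h^j_{ji}=:a_i/2$ does not depend on $j$.

Hence $h(v)-(a\cdot v)v-|v|^2b$ has components $c_iv_i^2$, and it also satisfies (13). Take $u=e_i\pm e_j$, and compare $v=e_i\mp e_j$ with $v=e_l$. This gives $c_i\pm c_j=0$, so all the $c_i$ vanish. With $b'=\Sigma b$, we have
$$\nabla K(v)=(a\cdot v)\Sigma v+|v|^2b'.$$

The derivative of a gradient is symmetric, so
$$\Sigma v\wedge a+2b'\wedge v=0\qquad\text{for all }v.$$
If $a=0$, then $b'=0$ and $K=0$. So $a\ne0$. Wedging with $a$ and using $d\ge3$ gives $b'=\lambda a$ for some $\lambda$.

It follows that $\Sigma v-2\lambda v$ is parallel to $a$ for every $v$. Since $\Sigma$ is invertible, $\lambda\ne0$. Thus $\nabla K(v)-2\lambda(a\cdot v)v$ is always parallel to $a$. Replacing $a$ by $2\lambda a$ proves the lemma. $\Box$

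## C Analysis of the least squares estimator

We use a standard sampling inequality (see [18]), and include its proof.

**Lemma C.1.** Fix a convex body $D$ and an integer $N\geq1$, and let $\rho$ be small. Suppose that $e\in C^N(D)$, and that every ball of radius $\rho$ centered in $D$ contains a point of $D$ where $|e|\le\sigma$. Then for $|\alpha|<N$,
$$\sup_D|\partial^\alpha e|\le C\rho^{-|\alpha|}\big(\sigma+\rho^N\|e\|_{C^N}\big).$$

**Proof:** Let $T$ be the Taylor polynomial of degree $N-1$ at a point $y\in D$, and let $\Lambda$ be a large constant. By convexity, $D$ contains a ball $B$ of radius $\Lambda\rho$ within distance $C\Lambda\rho$ of $y$.

Every point of $B$ is within $2\rho$ of a point of $B$ where $|T|\le\sigma+C\rho^N\|e\|_{C^N}$. Also $|\nabla T|\le C_N(\Lambda\rho)^{-1}\sup_B|T|$ on $B$. Taking $\Lambda\ge4C_N$ gives $\sup_B|T|\le C(\sigma+\rho^N\|e\|_{C^N})$. Rescaling and equivalence of norms on polynomials now bound the derivatives at $y$. $\Box$

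**Proof of the upper bound in Theorem 5.3.**

*Step 1: the fitted margins.* The candidate margins have uniformly bounded derivatives of each order on compact sets. A bounded subset of $C^N$ on a cube in $\mathbb R^{2d}$ has a sup-norm $t$-net of logarithmic size $O(t^{-2d/N})$ [10]. Take $N\ge2dA$, and discretize the positions as well. The candidate matrices then have an entrywise $(1/n)$-net of size $\exp(Cm\log m)$.

Consider a candidate at mean squared distance $\Delta^2$ from $M$. Its excess loss on one comparison is bounded, with mean $\Delta^2$ and variance at most $4\Delta^2$. By Bernstein's inequality, its average excess loss is at least $\Delta^2/2$, except with probability $e^{-cn\Delta^2}$. A union bound shows that, with probability at least $1-e^{-m}$,
$$\frac1{m^2}\sum_{i,j}\big(\hat p(\hat y_i,\hat y_j)-p(y_i,y_j)\big)^2\le\delta^2:=\frac{Cm\log m}n.\tag{14}$$

The error is bounded, and the failure probabilities are $O(m^{-A})$. So it suffices to prove that $\mathcal E$ and (14) imply $\operatorname{err}\le C\delta^{2(1-\eta)}$.

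Suppose not. Then there is a sequence of instances along which $\operatorname{err}/\delta^{2(1-\eta)}\to\infty$. Along it $\delta\to0$, and hence $m\to\infty$. Write $O^*(\delta)$ for a quantity that is $O(\delta^{1-\eta'})$ for every $\eta'>0$. We will reach a contradiction by showing that $\sqrt{\operatorname{err}}=O^*(\delta)$ along a subsequence.

*Step 2: consistency.* Pass to a subsequence along which the fitted population and link converge, with limiting margin $\tilde p$. Assume also that the empirical law of the pairs $(y_i,\hat y_i)$ converges, say to $\pi$. By $\mathcal E$, the first marginal $\nu$ of $\pi$ has support $\Omega$.

By (14), $\tilde p(w,w')=p(y,y')$ for all $(y,w)$ and $(y',w')$ in the support of $\pi$. Select one such $w$ for each interior $y$. Theorem 5.1 says that this selection is a similarity relating the two models. By (a), the entire support of $\pi$ lies on its graph.

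Undo this similarity in the fitted models. After a translation of coordinates and a further similarity tending to the identity, all populations have mean zero and $\hat f_1=f_1$. Moreover,
$$\hat p\to p\ \text{ locally uniformly with all derivatives},\qquad \frac1m\sum_i|\hat y_i-y_i|^2\to0.$$
Fix a closed ball $B$ whose interior contains $\Omega$ and all the $\hat y_i$.

*Step 3: a smooth map close to the fitted positions.* Define
$$\mathcal L(y,w)=\frac1m\sum_j\big(\hat p(w,\hat y_j)-p(y,y_j)\big)^2.$$
With all its derivatives, this converges to $\int(p(w,z)-p(y,z))^2d\nu(z)$. By (a) and (b), the limit has a unique minimum in $w$, at $w=y$, with positive definite Hessian. By the implicit function theorem, the minimizer $\Phi(y)$ of $\mathcal L(y,\cdot)$ over $B$ is eventually smooth. It tends to the identity on $\Omega$ with all derivatives.

For $w\ne w'$ in $B$, the ratio
$$\frac1m\sum_j\frac{(\hat p(w,\hat y_j)-\hat p(w',\hat y_j))^2}{|w-w'|^2}$$
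also converges uniformly. Its limit is bounded below by a positive constant, by (a), (b) and compactness. Hence
$$c|\hat y_i-\Phi(y_i)|^2\le2\mathcal L(y_i,\hat y_i)+2\mathcal L(y_i,\Phi(y_i))\le4\mathcal L(y_i,\hat y_i).$$
Averaging over $i$ and using (14) gives
$$\frac1m\sum_i|\hat y_i-\Phi(y_i)|^2\le C\delta^2.\tag{15}$$
It remains to show that $\Phi$ is within $O^*(\delta)$ of an isometry.

Let $E(y,z)=\hat p(\Phi(y),\Phi(z))-p(y,z)$. By (14) and (15), its root mean square over the pairs $(y_i,y_j)$ is $O(\delta)$.

Take $\rho=\delta^{1/N}$ with $N$ large. Since $n\le m^A$, the event $\mathcal E$ applies at this scale. So each ball of radius $\rho$ centered in $\Omega^2$ contains at least $cm^2\rho^{2d}$ pairs, and at one of them $|E|\le C\delta\rho^{-d}$. As $N$ is arbitrary, Lemma C.1 shows that every derivative of $E$ is $O^*(\delta)$, uniformly on $\Omega^2$.

*Step 4: linearization.* Expand $E(y,y-v)$ in $v$ using (5). The first-order term shows that $J^\top\Phi-y$ is $O^*(\delta)$, together with all its derivatives.

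If $d=1$, this gives $(\Phi^2)''=2+O^*(\delta)$. Since $\Phi$ tends to the identity, it is increasing and has a zero $y_0$ near $0$. So $\Phi(y)=(y-y_0)(1+O^*(\delta))$, as required.

Let $d\ge2$. The third-order term shows that (6) holds up to $O^*(\delta)$, together with its first derivatives, with the fitted model on the right. So (8) holds up to $O^*(\delta)$ for unit vectors $v,w$.

Put $\gamma=\sup_\Omega|D^2\Phi|$, which tends to $0$. Taking $w=v$ in (8) gives $|\kappa|\le C\gamma+O^*(\delta)$. Therefore
$$\Lambda_y(\Gamma,\kappa):=G(v)\cdot\Gamma(v,w)-\kappa(v)\,v\cdot w=O(\gamma^2)+O^*(\delta).\tag{16}$$
The linear map $\Lambda_y$ depends only on the true model, and its coefficients are polynomial in $y$.

We claim that for some $y$, the map $\Lambda_y$ is injective on pairs $(\Gamma,\kappa)$ in which every component of $\Gamma$ is trace-free. Take $y=tu$ with $u\neq0$, rescale $\kappa$, and let $t\to\infty$. It suffices to show that the limiting equation
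$$(u\cdot v)\,\Sigma v\cdot\Gamma(v,w)=\kappa(v)\,v\cdot w$$
has no nonzero solution of this kind. Here $\Sigma v=\nabla Q(v)$, as in Appendix B.

In any solution, $\kappa$ vanishes on $u^\perp$, so $\kappa(v)=(u\cdot v)(\Sigma v\cdot b)$ for some $b$. The trilinear form
$$\Sigma v'\cdot\big(\Gamma(v,w)-(v\cdot w)b\big)$$
is then antisymmetric in $v',v$ and symmetric in $v,w$, so it is zero. Since $\Gamma$ is trace-free, $b=0$. This proves the claim.

Consequently, some maximal minor $P(y)$ of the restricted map is a nonzero polynomial. Write the actual $\Gamma$ as $\Gamma^\circ(v,w)+(v\cdot w)b$, with $\Gamma^\circ$ trace-free. Then $\Lambda_y(\Gamma,\kappa)=\Lambda_y(\Gamma^\circ,\kappa-b\cdot G)$. Cramer's rule and (16) give
$$|P(y)|\,|\Gamma^\circ(y)|\le C\gamma^2+O^*(\delta).$$

Every ball of small radius $\rho$ centered in $\Omega$ contains a point of $\Omega$ where $|P|\ge c\rho^{\deg P}$. Apply Lemma C.1 to $J\Gamma^\circ$, the trace-free part of $D^2\Phi$, with $\rho=(\gamma^2+\delta)^{1/N}$ and $N$ large. Its $C^1$ norm is at most
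$$\sigma=C\gamma^{3/2}+O^*(\delta).$$

The identity used in Case A now shows that all third derivatives of $\Phi$ are $O(\sigma)$. So, in the $C^2$ norm,
$$\Phi(y)=a+Oy+|y|^2b+O(\sigma),$$
where $a\to0$ and the matrix $O=J(0)$ tends to $I$.

Finally, $|\Phi(y)|^2-|y|^2$ is constant up to $O^*(\delta)$, which we absorb into $\sigma$. Comparing cubic coefficients gives $|b|\le C\sigma$. Comparing quadratic coefficients then gives $\|O^\top O-I\|\le C\sigma$.

In particular, $\gamma\le C\gamma^{3/2}+O^*(\delta)$. Since $\gamma\to0$, both $\gamma$ and $\sigma$ are $O^*(\delta)$. Thus $\Phi$ is within $O^*(\delta)$ of an isometry. Together with (15), this gives $\sqrt{\operatorname{err}}=O^*(\delta)$, the desired contradiction. $\Box$
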